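# The critical penalty for comparing composite and full likelihood information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two nested regular models with the smaller one true, Ng and Joe showed that the composite likelihood AIC asymptotically overfits at least as often as AIC. We find exactly how far the constant 2 in the two penalties can be lowered before this ordering fails. With $m\ge2$ extra parameters, the ordering holds in every problem if and only if the constant is at least a critical value $c_m$. Here $c_2=2$, $1+2/m<c_m<1+(m-1)^{-1/2}$ for $m\ge3$, and $\sqrt m\,(c_m-1)$ has a positive limit. To prove this we determine, at every threshold, the nonnegative weights with given sum that maximize the distribution function of a weighted sum of $m$ i.i.d. gamma variables. For $m\ge3$ the maximizer jumps at $c_m$. The extremal example is a pairwise likelihood for the Gaussian random intercept model. In that model, with cluster size $3\le d=o(\sqrt m)$, the critical value exceeds 1 by $(1+o(1))(4d-2)/(3m)$.

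## 1. Introduction

When the full likelihood is hard to compute, models are often compared with the composite likelihood AIC (CLAIC) of Varin and Vidoni [11]. Ng and Joe [5] studied how its decisions differ from those of AIC. If the smaller of two nested models is true, the probability that CLAIC selects it tends to
$$P\{\lambda_1Z_1^2+\dots+\lambda_mZ_m^2<c(\lambda_1+\dots+\lambda_m)\},\qquad c=2. \tag{1.1}$$
Here $m$ is the number of extra parameters, the $Z_i$ are independent standard normal variables, and the $\lambda_i$ are positive eigenvalues that all equal 1 for the full likelihood. Ng and Joe proved that equal eigenvalues maximize (1.1), so that CLAIC overfits at least as often as AIC. They noted at the end of their proof that this maximality does not hold for every $c$.

We determine the values of $c$ for which it does hold. Values below 2 arise in three ways. Some criteria use them directly, such as that of Smith and Spiegelhalter [9] with $c=3/2$. A mean-adjusted likelihood ratio test at a fixed level has $c\to1$ as $m$ grows. Finally, averaging the power of CLAIC itself over suitable normal local alternatives has the effect of lowering $c$.

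The maximum of (1.1) over $\lambda$ is known outside the interval $1<c<2$. Bakirov [1] treated $c\ge2$; see also Bock *et al.* [2]. For gamma summands of shape $\alpha$, Roosta-Khorasani *et al.* [8, Theorem 2] found the maximum for $c<1$ and for $c>1+1/(2\alpha)$. Székely and Bakirov [10] found the minimum of (1.1) for all $c$. They also showed that, for $m=2$ and $1<c<2$, the maximizer has two unequal positive weights that move continuously with $c$. Diaconis and Perlman [4] proved that the distribution functions for unequal and equal weights cross once, and gave bounds and asymptotic results for the crossing point. The constant $c_m$ of this paper is the largest possible crossing point.

Our main theorem covers the remaining interval for all $m$ and $\alpha$. The link between weight perturbations and modes that we use comes from [10] and was developed in [7, 8]. We combine it with a first-order differential equation for a mode, which identifies every maximizer. We then find the asymptotic size of $c_m$, and the smaller critical value that applies to pairwise likelihood with small clusters.

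Section 2 gives the notation and Section 3 the results. Section 4 contains the extremal example, and Section 5 some open questions. The proofs are in Appendix A, and the calculations for the mixed-effects model are in Appendix B.

## 2. Composite likelihood and information criteria

### 2.1. Models and criteria

There are $n$ independent clusters. Model 2 has parameter $(\theta,\zeta)$ with $\dim\zeta=m\ge2$, and model 1 is the submodel $\zeta=0$. For a composite log-likelihood $L_{\rm CL}$, let $\mathbf H$ be the limiting negative Hessian and $\mathbf J$ the limiting score covariance, both per cluster. For $c>0$, define for each model
$$\mathrm{CLIC}_c=-2\max L_{\rm CL}+c\operatorname{tr}(\mathbf J\mathbf H^{-1}).$$
The model with the smaller value is selected. CLAIC is $\mathrm{CLIC}_2$, and its full likelihood version is AIC.

A *problem* is a pair of nested models with a composite likelihood. We require that the composite and full likelihoods satisfy the regularity conditions of [5], with $\mathbf H$ and $\mathbf J$ positive definite and consistently estimated. The limit $n\to\infty$ is always taken first.

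### 2.2. Limiting selection probabilities

For model 2, put $\mathbf S=[(\mathbf H^{-1})_{\zeta\zeta}]^{-1}$ and $\mathbf V=(\mathbf H^{-1}\mathbf J\mathbf H^{-1})_{\zeta\zeta}$. Let $\lambda=(\lambda_1,\dots,\lambda_m)$ be the eigenvalues of $\mathbf S\mathbf V$. For the full likelihood, $\lambda=\mathbf 1=(1,\dots,1)$.

We use the following result from [5, Appendix A]. If the true $\zeta$ is $n^{-1/2}\varepsilon$, the probability that $\mathrm{CLIC}_c$ selects model 1 tends to
$$P\Big(\xi^T\mathbf S\xi<c\sum\lambda_i\Big),\qquad \xi\sim N(\varepsilon,\mathbf V). \tag{2.1}$$

Let $X_1,\dots,X_m$ be independent gamma variables with shape $\alpha>0$ and scale 1. For nonzero $\lambda\in[0,\infty)^m$, define
$$G_c(\lambda)=P\Big(\sum\lambda_iX_i<c\alpha\sum\lambda_i\Big).$$
For $\alpha=1/2$, this is (2.1) with $\varepsilon=0$. The ordering to be studied is therefore
$$G_c(\lambda)\le G_c(\mathbf 1). \tag{2.2}$$

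### 2.3. The random intercept model

Let $Y_i\sim N(\mathbf x_i\beta,\Omega)$ have dimension $d\ge3$, where
$$\Omega=\sigma^2\{(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^T\},\qquad 0<\rho<1.$$
Model 1 sets $m$ components of $\beta$ to zero. The composite likelihood is the product of all bivariate margins. Let $\mathcal P_{m,d}$ be the class of these problems, over all covariate designs and parameter values.

## 3. Main theorems

Write $T_\kappa$ for a gamma variable with shape $\kappa$ and scale 1. Gamma variables in the same expression are independent. For $r\ge1$, let $\lambda(r)=(r,1,\dots,1)$, and let $M(r)$ be the mode of
$$\frac{rT_{\alpha+1}+T_{(m-1)\alpha+1}}{\alpha(r+m-1)}.$$
At $r=\infty$ we take $\lambda(\infty)=(1,0,\dots,0)$ and the variable $T_{\alpha+1}/\alpha$. Thus $M(1)=1+1/(m\alpha)$ and $M(\infty)=1$.

**Proposition 3.1.** *Let $\alpha>0$ and $m\ge2$. The function $M$ is continuous on $[1,\infty]$. On $(1,\infty)$ it exceeds 1 and satisfies*
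$$M'(r)=\frac{M(r)}{(r-1)(r+m-1)}\left\{\frac1{\alpha(M(r)-1)}-r-\frac{m-1}r\right\}. \tag{3.1}$$
*There is a finite $\bar r$ such that $M$ strictly increases on $[1,\bar r]$ and strictly decreases on $[\bar r,\infty]$. If $m=2$, then $\bar r=1$. If $m\ge3$, then*
$$\bar r>\sqrt{m-1},\qquad M(\bar r)<1+\frac1{2\alpha\sqrt{m-1}},\qquad M(r)>M(1)\ \text{ for }1<r\le m-1.$$

For $1<c\le M(\bar r)$, let $r(c)$ be the unique solution of $M(r)=c$ in $[\bar r,\infty)$.

**Theorem 3.1.** *Let $\alpha>0$ and $m\ge2$. There is a constant $c_m>1$, depending also on $\alpha$, such that the maximizers of $G_c$ are exactly the following, up to scaling and permutation:*

1. *$\lambda(\infty)$, if $0<c\le1$;*
2. *$\lambda(r(c))$, if $1<c<c_m$;*
3. *$\mathbf 1$ and $\lambda(r_m)$, where $r_m=r(c_m)$, if $c=c_m$;*
4. *$\mathbf 1$, if $c>c_m$.*

*Hence (2.2) holds for all positive $\lambda$ if and only if $c\ge c_m$. For $m=2$, we have $c_2=1+1/(2\alpha)$ and $r_2=1$. For $m\ge3$, $c_m$ is the unique root in $[M(1),M(\bar r)]$ of $G_c(\lambda(r(c)))=G_c(\mathbf 1)$, and*
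$$1+\frac1{m\alpha}<c_m<1+\frac1{2\alpha\sqrt{m-1}},\qquad r_m>\sqrt{m-1}. \tag{3.2}$$

The bounds $1\le M\le1+1/(2\alpha\sqrt{m-1})$ are contained in [8, Lemma B.3]. The same interval is given in [8, Theorem 1] for the crossing point of the single vector $\lambda(\infty)$. Theorem 3.1 shows that this vector never has the largest crossing point, and identifies the one that does when $m\ge3$.

For the rest of this section, $\alpha=1/2$. Then $c_2=2$, so the ordering of Ng and Joe cannot be extended to any smaller constant that is free of $m$. For each $m\ge3$ it can be extended, and the maximizer jumps when $c$ passes $c_m$. The next theorem shows that the upper bound on $c_m-1$ in (3.2) has the right order.

Let $\Phi$ be the standard normal distribution function, and let $Z_0,Z_1$ be independent standard normal variables. Put
$$\Psi_s(t)=P\{Z_0+s(Z_1^2-1)<t\},\qquad \tau=\sup\{t:\Psi_s(t)\ge\Phi(t)\text{ for some }0<s<\infty\}.$$

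**Theorem 3.2.** *Let $\alpha=1/2$. Then $\Phi^{-1}\{P(Z_1^2<1)\}<\tau\le2^{-1/2}$, and as $m\to\infty$,*
$$c_m=1+(\tau+o(1))\sqrt{2/m},\qquad r_m=O(\sqrt m).$$

The bounds on $\tau$ are about 0.475 and 0.707. Rough quadrature suggests $\tau\approx0.58$; this value is not used below.

The extremal eigenvalue ratio $r_m$ has order $\sqrt m$. Pairwise likelihood in the random intercept model cannot produce such a ratio with small clusters, and then the ordering survives to smaller $c$.

**Theorem 3.3.** *Let $\alpha=1/2$, $m\ge2$ and $d\ge3$.*

1. *Up to scaling, the eigenvalue vectors in $\mathcal P_{m,d}$ are exactly the positive $\lambda$ with $\max\lambda_i/\min\lambda_i<d-1$. There is a constant $c_{m,d}$ such that (2.2) holds throughout $\mathcal P_{m,d}$ if and only if $c\ge c_{m,d}$. It satisfies*
$$1+\frac2m\le c_{m,d}\le\min\Big\{c_m,\ 1+\frac{2(d-1)}{m+d-2}\Big\}.$$
2. *$c_{m,d}=c_m$ if and only if $d\ge r_m+1$.*
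3. *If $m\to\infty$ and $d=o(\sqrt m)$, in particular if $d$ is fixed, then*
$$c_{m,d}=1+(1+o(1))\frac{4d-2}{3m}.$$

There are two further consequences. The first concerns CLAIC and AIC with their usual penalties. Call a problem *efficient* if $\mathbf V$ is the same for the composite and full likelihoods. For $\gamma\ge0$, define the *average power* as the limiting probability of selecting model 2, averaged over $\varepsilon\sim N(0,\gamma\mathbf V)$.

**Corollary 3.1.** *CLAIC has at least the average power of AIC in every efficient problem with $m$ extra parameters if and only if $\gamma\le2/c_m-1$.*

The second concerns the first-order adjustment of Rao and Scott [6]. This test divides twice the composite log-likelihood ratio by a consistent estimate of $\sum\lambda_i/m$, and refers the result to $\chi^2_m$.

**Corollary 3.2.** *The adjusted test at nominal level $p$ has limiting size at least $p$ in every problem with $m$ extra parameters if and only if $p\le p_m=P(\chi^2_m>mc_m)$. Moreover $p_2=e^{-2}$, $p_m>e^{-2}$ for $m\ge3$, and $p_m\to1-\Phi(\tau)$.*

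By comparison, the condition $c\ge2$ covers the 5% level only when $m\le7$.

## 4. Examples

**Example 1 (the extremal design).** In the random intercept model, let model 1 have only an intercept. Model 2 adds the covariate columns
$$\eta_{i1}\mathbf 1,\ \eta_{i2}w,\ \dots,\ \eta_{im}w,$$
where the $\eta_{ij}$ are independent symmetric random signs and $w\ne0$ is orthogonal to $\mathbf 1$. So one new covariate is constant within clusters, and the others are within-cluster contrasts. By Appendix B, this problem is efficient, and its eigenvalue vector is proportional to $\lambda(R)$, where
$$R=R(\rho)=\frac{(d-1)\{1+(d-1)\rho\}}{d-1+\rho}. \tag{4.1}$$
As $\rho$ goes from 0 to 1, $R$ increases from 1 to $d-1$.

Let $m\ge3$ and $d>r_m+1$, and choose $\rho$ with $R=r_m$. By Theorem 3.1 and Lemma A.3, this one problem violates (2.2) for every $c<c_m$. In the limit, the pairwise criterion then selects the true model strictly more often than the full likelihood criterion.

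**Example 2 (small clusters).** Take the same design with $3\le d\le m$, so that $1<R<m-1$. By Proposition 3.1 and (A.4) below, (2.2) fails for every $\rho\in(0,1)$ and every $c\le1+2/m$. This includes $d=m=4$ with $c=3/2$.

## 5. Discussion

For $m\ge3$, the ordering first fails at an eigenvalue vector far from $\mathbf 1$. Small perturbations of $\mathbf 1$ along $\lambda(r)$ suggest the critical value $1+2/m$, whereas $c_m-1$ has order $m^{-1/2}$.

We have not found $c_{m,d}$ exactly when $d<r_m+1$. It is natural to expect that $\lambda(d-1)$ is extremal there. The proof of Theorem 3.3(3) confirms this only to first order, and only for $d=o(\sqrt m)$. We have also not proved that $c_m$ decreases with $m$.

## Appendix A: Proofs

### A.1. Preliminaries

A *gamma sum* is a finite sum $W=\sum s_jT_{\kappa_j}$ with scales $s_j\ge0$, not all zero. Its *total shape* is the sum of the $\kappa_j$ with $s_j>0$.

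Put $B=\sum\kappa_j$. Then $W$ has the law of $T_BS$, where $S=\sum s_jD_j$ and $(D_j)$ is an independent Dirichlet vector. The density of $W$ is therefore
$$f(x)=x^{B-1}\,\mathrm E\big[S^{-B}e^{-x/S}\big]/\Gamma(B).$$
It is analytic in $x>0$ and jointly smooth in $x$ and the scales. If the total shape exceeds 1, then $f$ is absolutely continuous and $f(0)=0$.

We use the fact that every gamma sum has a unimodal density ([10, Theorem 4]; [7, Theorem 4]). Suppose the total shape exceeds 1. By analyticity, $f$ strictly increases up to a unique mode $\operatorname{mo}(W)>0$ and strictly decreases after it. The mode is continuous in the scales, because the inequalities $f(x)>f(x\pm\delta)$ persist under small perturbations.

Let $E,E'$ be independent standard exponential variables, independent of $W$. For $s,t>0$, write $f_s$ for the density of $W+sE$ and $f_{s,t}$ for that of $W+sE+tE'$. The Laplace transform $\prod(1+s_jz)^{-\kappa_j}$ of $W$ gives, for positive scales,
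$$xf=\sum\kappa_js_jf_{s_j},\qquad sf_s'=f-f_s, \tag{A.1}$$
$$\frac{\partial}{\partial s_j}P(W<x)=-\kappa_jf_{s_j}(x),\qquad f_t-f_s=(s-t)f_{s,t}'. \tag{A.2}$$
Lemmas A.1–A.4 are proved in Section A.7, independently of Sections A.2–A.6.

### A.2. Proof of Proposition 3.1

Continuity was shown in Section A.1. Put $k=m-1$, fix $r\in(1,\infty)$, and let
$$b=\frac1{\alpha(r+k)},\qquad a=rb,\qquad p=\alpha+1,\qquad q=k\alpha+1.$$
Let $f$ be the density of $aT_p+bT_q$, and put $u=pf_a$ and $v=qf_b$. By (A.1),
$$xf=au+bv,\qquad au'=pf-u,\qquad bv'=qf-v.$$
Differentiating the first identity twice gives
$$xf''+2f'=(p+q)f'-u'-v'. \tag{A.3}$$

*The differential equation.* Evaluate everything at $x=M(r)$, where $f'=0$, and put $K=-xf''\ge0$. Then
$$au'+bv'=f,\qquad u'+v'=K,\qquad au''=-u',\qquad bv''=-v'.$$
Since $ap+bq=1+a+b$,
$$xf=(1+a+b)f-(a^2u'+b^2v')=(1+a+b)f-\{(a+b)f-abK\}.$$
Hence $(x-1)f=abK$.

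Suppose $K=0$. Then $v'=-u'$ and $f=(a-b)u'$. Differentiating (A.3) gives $xf'''=u'/a+v'/b=-f/(ab)\ne0$. This is impossible at a maximum with $f''=0$. So $K>0$ and $x>1$, and $M$ is smooth by the implicit function theorem.

The equations $u'+v'=K$ and $ru'+v'=f/b=aK/(x-1)$ give
$$u'=\frac K{r-1}\Big(\frac a{x-1}-1\Big),\qquad v'=\frac K{r-1}\Big(r-\frac a{x-1}\Big).$$
By (A.2), $\partial_af=-u'$ and $\partial_bf=-v'$. With dots denoting derivatives in $r$,
$$\partial_rf'=-\dot au''-\dot bv''=\frac{\dot a}au'+\frac{\dot b}bv'=\frac{ku'/r-v'}{r+k}.$$
Now $M'=-\partial_rf'/f''=x\,\partial_rf'/K$. Substituting $u'$ and $v'$, and using $(1+k/r)a=1/\alpha$, gives (3.1).

*The shape of $M$.* Let
$$N(r)=1+\frac1{\alpha(r+k/r)},\qquad D=M-N.$$
Then $D(1)=0$. The function $N$ strictly increases on $[1,\sqrt k]$ and strictly decreases afterwards. Equation (3.1) reads
$$M'=-wD,\qquad w=\frac{M}{\alpha(r-1)(r+k)(M-1)(N-1)}>0.$$
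With $I(r)=\exp\int_2^rw$, this gives $(ID)'=-IN'$. Also $ID\to0$ as $r\downarrow1$, since $I\le1$ on $(1,2]$. So $ID$ starts at 0, strictly decreases up to $\sqrt k$, and strictly increases afterwards.

If $k=1$, then $D>0$ on $(1,\infty)$, and $M$ strictly decreases.

If $k\ge2$, there is $\bar r\in(\sqrt k,\infty]$ with $D<0$ on $(1,\bar r)$ and $D>0$ on $(\bar r,\infty)$. Thus $M$ increases before $\bar r$ and decreases after it. Since $M(\infty)<M(1)$, $\bar r$ is finite, and
$$M(\bar r)=N(\bar r)<N(\sqrt k)=1+\frac1{2\alpha\sqrt k}.$$
Finally, $M(r)>M(1)$ on $(1,\bar r]$. If $\bar r<r\le k$, then $M(r)>N(r)\ge N(1)=M(1)$. ∎

### A.3. Proof of Theorem 3.1

Normalize $\alpha\sum\lambda_i=1$. The continuous function $G_c$ attains its maximum on this simplex. Put
$$\mu_\lambda(s,t)=\operatorname{mo}\Big(\sum\lambda_iX_i+sE+tE'\Big).$$

*Step 1: every local maximizer is some $\lambda(r)$, up to scaling and permutation.* Order its coordinates as $\lambda_1\ge\dots\ge\lambda_m$, and suppose that $\lambda_2>\lambda_m$. Lemma A.2 gives
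$$\mu_\lambda(\lambda_2,\lambda_1)\le c\le\mu_\lambda(\lambda_2,\lambda_m).$$
Since $\lambda_1>\lambda_m$, this contradicts Lemma A.1(1) for $W=\sum\lambda_iX_i+\lambda_2E$.

*Step 2: the one-parameter problem.* Put $g_c(r)=G_c(\lambda(r))$. With $a,b,f$ as in Section A.2, (A.2) gives $g_c'(r)=\alpha\dot a(a-b)f'(c)$, where $\dot a>0$. By Lemma A.1(1),
$$\operatorname{sign}g_c'(r)=\operatorname{sign}\{M(r)-c\},\qquad 1<r<\infty. \tag{A.4}$$

By Proposition 3.1, $g_c$ strictly increases if $c\le1$ and strictly decreases if $c\ge M(\bar r)$. Now let $1<c<M(\bar r)$. If $c\le M(1)$, then $g_c$ strictly increases up to $r(c)$ and strictly decreases afterwards. These cases settle $m=2$.

If $m\ge3$ and $M(1)<c<M(\bar r)$, then $g_c$ first decreases, then increases up to $r(c)$, and then decreases. The only candidates are $r=1$ and $r=r(c)$. The function
$$\Delta(c)=g_c(r(c))-g_c(1)$$
is continuous on $[M(1),M(\bar r)]$. By the preceding paragraph it is positive at the left end and negative at the right end.

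Suppose $\Delta(c)\ge0$ and $M(1)\le c'<c$. Lemma A.3(1) shows that $\mathbf 1$ does not maximize $G_{c'}$, so $\Delta(c')>0$. Hence $\Delta$ has exactly one zero $c_m$, and $M(1)<c_m<M(\bar r)$. This gives the list of maximizers. It also gives (3.2), because $r_m>\bar r$. ∎

### A.4. Proof of Theorem 3.2

Put $\Psi_\infty(t)=P(Z_1^2<1)$ and $t_0=\Phi^{-1}\{P(Z_1^2<1)\}>0$. Let $F$ be the $\chi^2_1$ distribution function. Then
$$\Psi_s(t_0)=\mathrm E\,F\{1+(t_0-Z_0)/s\}.$$
There is a constant $C$ with $|F(1+h)-F(1)|\le C|h|$ for all real $h$. By dominated convergence,
$$s\{\Psi_s(t_0)-\Phi(t_0)\}\to t_0F'(1)>0\qquad(s\to\infty).$$
Thus $\Psi_s(t_0)>\Phi(t_0)$ for some finite $s$, and continuity in $t$ gives $\tau>t_0$.

Write $c=1+t\sqrt{2/m}$ and $r=s\sqrt{2m}$. Then
$$g_c(r)=P\Big\{s(Z_1^2-c)+\frac{\chi^2_{m-1}-(m-1)}{\sqrt{2m}}<t\,\frac{m-1}m\Big\}.$$
Suppose that $m\to\infty$, $t\to t^*\in\mathbb R$ and $s\to s^*\in(0,\infty]$. By the central limit theorem,
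$$g_c(r)\to\Psi_{s^*}(t^*),\qquad g_c(1)\to\Phi(t^*). \tag{A.5}$$

Let $t_m=(c_m-1)\sqrt{m/2}$ and $s_m=r_m/\sqrt{2m}$. If $t<\tau$, Lemma A.3(2) provides $s$ with $\Psi_s(t)>\Phi(t)$. By (A.5), $t_m>t$ for large $m$. Hence $\liminf t_m\ge\tau$, and (3.2) gives $\tau\le2^{-1/2}$.

By (3.2), every subsequence of $(t_m,s_m)$ has a limit point $(t^*,s^*)$ with $t^*$ finite and $2^{-1/2}\le s^*\le\infty$. Since $g_{c_m}(r_m)=g_{c_m}(1)$, (A.5) gives $\Psi_{s^*}(t^*)=\Phi(t^*)$. If $s^*=\infty$, then $t^*=t_0<\tau$, which has been excluded. So $s^*<\infty$, and $t^*\le\tau$ by the definition of $\tau$. Therefore $t_m\to\tau$ and $s_m$ is bounded. ∎

### A.5. Proof of Theorem 3.3

*Proof of (1).* The set of eigenvalue vectors is found in Appendix B. Put $L=d-1$, and let $\Lambda$ be the set of positive $\lambda$ with $\max\lambda_i\le L\min\lambda_i$. It is compact once $\sum\lambda_i$ is fixed. By continuity, (2.2) holds in $\mathcal P_{m,d}$ if and only if it holds on $\Lambda$.

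The set of $c$ for which it fails is open. By Lemma A.3(1), this set is an interval $(0,c_{m,d})$. Clearly $c_{m,d}\le c_m$. Applying (A.4) near $r=1$ gives $c_{m,d}\ge1+2/m$.

Normalize $\alpha\sum\lambda_i=1$, and suppose that a nonconstant $\lambda$ maximizes $G_c$ on $\Lambda$. A small transfer from a largest to a smallest coordinate stays in $\Lambda$. So Lemmas A.2(1) and A.1(2) give
$$c\le\mu_\lambda(\max\lambda_i,\min\lambda_i)\le1+\max\lambda_i\le1+\frac{2L}{L+m-1}.$$
This proves the remaining bound.

*Proof of (2).* The case $m=2$ follows from (1). Let $m\ge3$. If $L\ge r_m$, then $\lambda(r_m)\in\Lambda$, and Lemma A.3(1) gives $c_{m,d}=c_m$.

Suppose that $L<r_m$ and $c_{m,d}=c_m$. For $c<c_m$, the maximizers of $G_c$ on $\Lambda$ are nonconstant. As $c\uparrow c_m$, their limit points are global maximizers of $G_{c_m}$ that lie in $\Lambda$. By Theorem 3.1, these are multiples of $\mathbf 1$.

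For $c$ close to $c_m$, the maximizers are therefore interior to $\Lambda$, and so are unconstrained local maximizers. By Step 1 of Section A.3 and (A.4), they have the form $\lambda(r)$ with $M(r)=c$ and $r\to1$. Thus $c_m=M(1)$, contradicting (3.2).

*Proof of (3).* Now normalize $\sum\lambda_i=m$, and write $\lambda_i=1+\delta_i$. For $\lambda\in\Lambda$ we have $-1<\delta_i\le L-1$. Let $c=1+2h/m$ with $0<h\le2L$, and put $x=m/2+h$. For $0\le t\le1$, define
$$\ell_i=1+t\delta_i,\qquad Q_t=\sum\ell_iX_i,\qquad \sigma_t^2=\operatorname{Var}Q_t=\tfrac12\Big(m+t^2\sum\delta_i^2\Big).$$
Let $\phi_{i,t}$ be the density of $Q_t+\ell_iE+E'$. Since $\sum\delta_i=0$, (A.2) gives
$$G_c(\lambda)-G_c(\mathbf 1)=\int_0^1\frac{d}{dt}P(Q_t<x)\,dt=\frac12\sum_i\delta_i^2\int_0^1t\,\phi_{i,t}'(x)\,dt. \tag{A.6}$$

The variable $Q_t+\ell_iE+E'$ has mean $m/2+2+t\delta_i$ and variance $\sigma_t^2+\ell_i^2+1=(1+o(1))\sigma_t^2$. Its scales are at most $L=o(\sigma_t)$. By Lemma A.4, uniformly in $\lambda,i,t,h$,
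$$\sqrt{2\pi}\,\sigma_t^3\,\phi_{i,t}'(x)=2+t\delta_i-h-\nu_{i,t}+o(L), \tag{A.7}$$
where
$$\nu_{i,t}=1+\frac{\frac12\sum_j\ell_j^2(\ell_j-1)+\ell_i^2(\ell_i-1)}{\sigma_t^2+\ell_i^2+1}.$$
Since $\sum\ell_j^2(\ell_j-1)=\sum(\ell_j^2-1)(\ell_j-1)\ge0$, we have $\nu_{i,t}\ge1-2/m$. Fix $0<\eta<1/2$.

For the upper bound, take $h=(2L+1)/3+\eta L$. For large $m$, the right side of (A.7) is at most $(L-1)(t-2/3)$. Since $\sigma_t$ is nondecreasing,
$$\int_0^1t\,\sigma_t^{-3}(t-2/3)\,dt\le\sigma_{2/3}^{-3}\int_0^1t(t-2/3)\,dt=0.$$
So (A.6) is nonpositive for every $\lambda\in\Lambda$.

For the lower bound, take $h=(2L+1)/3-\eta L$ and $\lambda$ proportional to $\lambda(L)$. Then
$$\delta_1=L-1+o(1),\qquad \sum_{i\ge2}\delta_i^2=\frac{\delta_1^2}{m-1},\qquad \sigma_t^2=(1+o(1))\frac m2,$$
and $\nu_{1,t}=1+O(L^3/m)=1+o(L)$. The right side of (A.7) is $O(L)$ for every $i$. Therefore (A.6) is a positive multiple of
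$$\int_0^1t\{(L-1)(t-2/3)+\eta L\}\,dt+o(L)=\eta L/2+o(L),$$
which is positive for large $m$.

Hence $|m(c_{m,d}-1)/2-(2L+1)/3|\le\eta L$ for large $m$. Since $\eta$ is arbitrary, (3) follows. ∎

### A.6. Proofs of the corollaries

By Example 1, every $\lambda(r)$ with $1<r<\infty$ occurs, up to scaling, in an efficient problem. By Section A.3, one of these violates (2.2) whenever $c<c_m$.

If $\varepsilon\sim N(0,\gamma\mathbf V)$, then $\xi$ in (2.1) has marginal law $N(0,(1+\gamma)\mathbf V)$. In an efficient problem, the two average powers are therefore $1-G_c(\lambda)$ and $1-G_c(\mathbf 1)$, with $c=2/(1+\gamma)$. Corollary 3.1 follows from Theorem 3.1.

The adjusted test has limiting size $1-G_c(\lambda)$, where $c$ is defined by $1-G_c(\mathbf 1)=p$. Theorems 3.1 and 3.2 give all of Corollary 3.2 except the inequality $p_m>e^{-2}$. By (3.2), it suffices to show that
$$q_m=P\big(\chi^2_m>m+m/\sqrt{m-1}\big)>e^{-2}=0.1353\ldots\qquad(m\ge3).$$
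Direct evaluation gives the following values.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $q_m$ | 0.163 | 0.177 | 0.186 | 0.192 | 0.197 | 0.200 | 0.203 |

For $m\ge10$, we use the fact that the median of $T_\kappa$ exceeds $\kappa-1/3$ (Chen and Rubin [3]). By Stirling's inequality, the density of $T_{m/2}$ is at most $\{\pi(m-2)\}^{-1/2}$ everywhere and at most $(\pi m)^{-1/2}$ on $[m/2,\infty)$. So
$$q_m\ge\frac12-\frac1{3\sqrt{\pi(m-2)}}-\frac12\sqrt{\frac m{\pi(m-1)}}.$$
The right side increases with $m$ and exceeds 0.136 at $m=10$. ∎

### A.7. Technical lemmas

Lemma A.1(1) is essentially [7, Lemma 6], and Lemma A.2 is the perturbation argument of [10, 7]. Lemma A.3(1) is due to Diaconis and Perlman [4]. Short proofs are included for completeness.

**Lemma A.1.** *Let $W$ be a gamma sum with positive scales $s_j$ and total shape greater than 1.*

1. *$\operatorname{mo}(W+sE)$ strictly increases in $s\ge0$. For $s,x>0$, $f_s'(x)$ has the sign of $\operatorname{mo}(W+sE)-x$.*
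2. *$\operatorname{mo}(W)\le\mathrm EW-\min s_j$.*

*Proof.* (1) Let $x_0=\operatorname{mo}(W)$. Since $f(0)=0$,
$$se^{x/s}f_s'(x)=I_s(x):=\int_0^xe^{y/s}f'(y)\,dy.$$
The function $I_s$ strictly increases up to $x_0$ and then strictly decreases. It takes negative values, because $f_s$ is a density. So it has one positive zero $x_s>x_0$, and this is the mode of $W+sE$.

For $t>s$, put $z=1/s-1/t>0$. Since $I_s(x_s)=0$,
$$I_t(x_s)=\int_0^{x_s}e^{y/s}f'(y)\,(e^{-zy}-e^{-zx_0})\,dy>0.$$
Hence $x_t>x_s$.

(2) At $x_0$, (A.1) and the derivative of its first identity give
$$(\mathrm EW-x_0)f=\sum\kappa_js_j(f-f_{s_j}),\qquad f=\sum\kappa_j(f-f_{s_j}).$$
Every term is nonnegative, because $f_{s_j}(x_0)\le\max f=f(x_0)$. So $\mathrm EW-x_0$ is a weighted average of the $s_j$. ∎

**Lemma A.2.** *Let $\alpha\sum\lambda_i=1$. Let $i\ne j$ and $\lambda_i=s\ge\lambda_j=t\ge0$, with $s>0$.*

1. *If $s>t$ and $c>\mu_\lambda(s,t)$, every sufficiently small transfer of weight from $i$ to $j$ strictly increases $G_c$.*
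2. *If $t>0$ and $c<\mu_\lambda(s,t)$, the same holds for a transfer from $j$ to $i$.*

*Proof.* Replace $(s,t)$ by $(s+\delta,t-\delta)$. While both are positive, (A.2) gives
$$\frac{dG_c}{d\delta}=\alpha(s-t+2\delta)f_{s+\delta,t-\delta}'(c),$$
where $f$ is the density of the perturbed sum. The mode is continuous in $\delta$. Apply Lemma A.1(1), with small $\delta<0$ for (1) and small $\delta>0$ for (2). ∎

**Lemma A.3.**

1. *If $\lambda$ is nonconstant and $G_c(\lambda)\ge G_c(\mathbf 1)$, then $G_{c'}(\lambda)>G_{c'}(\mathbf 1)$ for $0<c'<c$.*
2. *If $0<s<\infty$ and $\Psi_s(t)\ge\Phi(t)$, then $\Psi_s(t')>\Phi(t')$ for $t'<t$.*

*Proof.* (1) Normalize $\sum\lambda_i=m$, put $B=m\alpha$, and write $\sum\lambda_iX_i=T_BS$ as in Section A.1. Conditioning on $Bc/T_B$ gives
$$\frac{\Gamma(B)e^{Bc}}{(Bc)^B}\{G_c(\lambda)-G_c(\mathbf 1)\}=\int_0^\infty w^{-B-1}e^{Bc(1-1/w)}\{P(S<w)-1_{w>1}\}\,dw.$$
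The last factor is nonnegative for $w<1$ and nonpositive for $w>1$, and it is not almost everywhere zero. So the integral strictly decreases in $c$.

(2) In the same way,
$$\frac{\Psi_s(t)-\Phi(t)}{\Phi'(t)}=\int_{-\infty}^\infty e^{ty-y^2/2}\big[P\{s(Z_1^2-1)<y\}-1_{y>0}\big]\,dy$$
strictly decreases in $t$. ∎

The last lemma is an Edgeworth-type expansion, with the uniformity needed in (A.7).

**Lemma A.4.** *Let $W$ be a gamma sum with density $f$, variance $\sigma^2$ and scales at most $L$. Put $\nu=\sigma^{-2}\sum\kappa_js_j^3\in(0,L]$, and fix $C$. As $L/\sigma\to0$, uniformly in $W$ and $|y|\le CL$,*
$$\sqrt{2\pi}\,\sigma^3f'(\mathrm EW+y)=-y-\nu+o(L).$$

*Proof.* Put $\omega=L/\sigma\le1/3$ and $e_j=s_j/\sigma\le\omega$, so that $\sum\kappa_je_j^2=1$. The characteristic function of $(W-\mathrm EW)/\sigma$ has modulus and argument
$$\psi(u)=\prod(1+u^2e_j^2)^{-\kappa_j/2},\qquad \vartheta(u)=\sum\kappa_j\{\arctan(ue_j)-ue_j\}.$$
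Concavity of the logarithm gives
$$e^{-u^2/2}\le\psi(u)\le(1+\omega^2u^2)^{-1/(2\omega^2)}\le(1+u^2/9)^{-9/2}.$$
Also $|\vartheta(u)|\le\omega|u|^3/3$ and $|\vartheta(u)+u^3\nu/(3\sigma)|\le\omega^3|u|^5/5$.

By Fourier inversion,
$$\frac{\sigma^3}Lf'(\mathrm EW+y)=\frac1{2\pi}\int u\,\psi(u)\,\frac{\sin\{\vartheta(u)-uy/\sigma\}}{\omega}\,du.$$
The integrand is bounded in absolute value by the integrable function $(Cu^2+u^4/3)(1+u^2/9)^{-9/2}$. For fixed $u$, its difference from $-e^{-u^2/2}(u^2y+u^4\nu/3)/L$ tends to zero uniformly in $W$ and $y$. Dominated convergence completes the proof. ∎

## Appendix B: Pairwise likelihood for the random intercept model

Summing the inverses of the bivariate covariance matrices shows that the pairwise score for $\beta$ is $\mathbf x_i^T\mathbf A(Y_i-\mathbf x_i\beta)$, where
$$\mathbf A=\frac{(d-1+\rho)\mathbf I-\rho\mathbf 1\mathbf 1^T}{\sigma^2(1-\rho^2)}.$$
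This score is linear in the residual, and the scores for $(\sigma^2,\rho)$ are even in it. So the cross blocks of $\mathbf H$ and $\mathbf J$ vanish, as in [5, Appendix B]. The blocks for $\beta$ are
$$\mathbf H_\beta=\lim n^{-1}\sum\mathbf x_i^T\mathbf A\mathbf x_i,\qquad \mathbf J_\beta=\lim n^{-1}\sum\mathbf x_i^T\mathbf A\Omega\mathbf A\mathbf x_i.$$

The positive definite matrices $\mathbf A$ and $\Omega$ share the eigenspaces $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$. On these, $\mathbf A\Omega$ has the respective eigenvalues
$$\lambda_+=\frac{(d-1)\{1+(d-1)\rho\}}{1+\rho},\qquad \lambda_-=\frac{d-1+\rho}{1+\rho}.$$
Their ratio is $R(\rho)$ in (4.1).

In the positive semidefinite order, $\lambda_-\mathbf H_\beta\le\mathbf J_\beta\le\lambda_+\mathbf H_\beta$. Multiplying on both sides by $\mathbf H_\beta^{-1}$ and taking the $\zeta$ block gives $\lambda_-\mathbf S^{-1}\le\mathbf V\le\lambda_+\mathbf S^{-1}$. So all the $\lambda_i$ lie in $[\lambda_-,\lambda_+]$, and $\max\lambda_i/\min\lambda_i\le R(\rho)<d-1$.

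Conversely, let $\max\lambda_i/\min\lambda_i<d-1$. Choose $\rho$ close to 1, and rescale $\lambda$ so that its entries lie in $[\lambda_-,\lambda_+]$. By continuity, there are vectors $w_j\ne0$ with
$$\frac{w_j^T\mathbf A\Omega\mathbf Aw_j}{w_j^T\mathbf Aw_j}=\lambda_j.$$
Let $\mathbf x_i$ have columns $\mathbf 1,\eta_{i1}w_1,\dots,\eta_{im}w_m$, with independent symmetric random signs $\eta_{ij}$. Then $\mathbf H_\beta$ and $\mathbf J_\beta$ are diagonal, and $\mathbf S\mathbf V=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.

In Example 1, each $w_j$ is a common eigenvector of $\mathbf A$ and $\Omega$. Hence $\lambda=(\lambda_+,\lambda_-,\dots,\lambda_-)$, and
$$\mathbf V_{jj}=\frac{w_j^T\mathbf A\Omega\mathbf Aw_j}{(w_j^T\mathbf Aw_j)^2}=\frac1{w_j^T\Omega^{-1}w_j}.$$
The full likelihood covariance is also diagonal, with the same entries. So that problem is efficient.
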